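# $\mathcal M$-decomposability and Gaussian noise in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether independent noise can turn an $\mathcal M$-undecomposable distribution into an $\mathcal M$-decomposable one. For distributions on the line with finite variance, Gaussian noise cannot. More precisely, let $S_k$ be the least sum of component standard deviations over decompositions into at most $k$ components. We prove that Gaussian noise of variance $t$ increases $S_k^2$ by at least $t$. For $k=2$ the increase is at least $5t/3$ as long as the distribution stays $\mathcal M$-decomposable, and the constant $5/3$ is optimal. Hence $\mathcal M$-decomposability has a critical bandwidth, which is at most $\sqrt{3/2}$ standard deviations. In contrast, the convolution of two $\mathcal M$-undecomposable densities can be $\mathcal M$-decomposable.

**Keywords** $\mathcal M$-decomposability · Gaussian noise · Heat equation · Inequality · Critical bandwidth

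## 1 Introduction

Chia and Nakano (2009) call a density $\mathcal M$-decomposable if it is a mixture of two densities whose standard deviations add up to less than its own. They proposed this as a criterion for clustering, and proved that no symmetric unimodal density with finite variance is $\mathcal M$-decomposable. Chia and Nakano (2008) extended that result to several components and to elliptical unimodal densities. In related work, Boedihardjo and Xie (2026) bound the separation between the components of a log-concave mixture. All these results start from an assumption on shape.

Data are measured with error and are often smoothed before they are clustered. One would therefore like to know whether noise can create clusters. When clusters are identified with modes, this question is classical. Ibragimov (1956) showed that log-concave noise preserves unimodality. Silverman (1981) used the fact that Gaussian smoothing never increases the number of modes to define a critical bandwidth. To our knowledge, the question has not been raised for $\mathcal M$-decomposability. We answer it for Gaussian noise on the line, assuming only finite variance.

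Our first inequality has the form of the entropy power inequality with a Gaussian summand. As in Stam (1959), it is proved by differentiating along the heat equation. We control the derivative by the second variation of an optimal partition, a device used for isoperimetric quantities under geometric flows by Hamilton (1995) and by Andrews and Bryan (2010).

Sect. 2 defines the quantities to be studied, and Sect. 3 represents optimal decompositions by envelopes of parabolas. Sect. 4 contains the main results, Theorems 3–5. Sect. 5 treats the critical bandwidth and gives two counterexamples for non-Gaussian noise. Sect. 6 lists what remains open.

## 2 The $\mathcal M$-defect

All distributions are on the real line and have finite variance. They need not have densities; when a density exists, we use the same letter for it. We write $\sigma_f$ for the standard deviation of $f$. We write $f_t$ for the convolution of $f$ with the centred Gaussian of variance $t$, with $f_0=f$.

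A *decomposition* of $f$ is an identity $f=p_1g_1+\dots+p_ng_n$, where the $g_i$ are probability distributions and $p_i>0$. The case $n=1$ is allowed. The mean and standard deviation of $g_i$ are denoted by $\mu_i$ and $\sigma_i$.

**Definition 1** ($\mathcal M$-defect) For $2\le k\le\infty$, let $S_k(f)$ be the infimum of $\sigma_1+\dots+\sigma_n$ over all finite decompositions with $n\le k$. The $\mathcal M$-defect of order $k$ is
$$D_k(f)=\sigma_f^2-S_k(f)^2\ge0 .$$
A decomposition attaining $S_k(f)$ is called *optimal*.

Thus $f$ is $\mathcal M$-decomposable exactly when $D_2(f)>0$. The version with arbitrarily many components in Chia and Nakano (2008) corresponds to $D_\infty(f)>0$.

**Theorem 1** *For finite $k$, an optimal decomposition exists, and $t\mapsto S_k(f_t)$ is continuous on $[0,\infty)$.*

*Proof* Fix a probability space, and let $\Theta$ be the set of $k$-tuples of non-negative random variables with sum 1. For $X\in L^2$ and $\theta\in\Theta$, let $\Sigma(X,\theta)$ be the sum of the standard deviations of $X$ under the measures $\theta_i\,d\mathbb P/\mathbb E\theta_i$, omitting indices with $\mathbb E\theta_i=0$. If $X$ has law $f$, each $\theta$ gives a decomposition of $f$. Every decomposition with at most $k$ components arises in this way, from $\theta_i=p_i(dg_i/df)(X)$. Hence $S_k(f)=\inf_\theta\Sigma(X,\theta)$.

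Let $X_m\to X$ in $L^2$ and $\theta^m\in\Theta$. Along a subsequence, $\theta^m$ converges weakly in $L^2$ to some $\theta\in\Theta$. Since the $\theta^m$ are uniformly bounded, $\mathbb E\theta_i^mX_m^j\to\mathbb E\theta_iX^j$ for $j=0,1,2$. So $\Sigma(X,\theta)\le\liminf\Sigma(X_m,\theta^m)$ along that subsequence. This gives attainment and lower semicontinuity. Upper semicontinuity holds because $\Sigma(\cdot,\theta)$ is continuous for each fixed $\theta$. Apply this to $X+\sqrt t\,Z$, with $Z$ an independent standard Gaussian. □

## 3 Representation of optimal decompositions

In this section, $f$ is a positive continuous density, $k$ is finite, and an optimal decomposition is fixed. Its components have densities, so every $\sigma_i$ is positive. Define
$$\phi_i(x)=\frac{(x-\mu_i)^2-\sigma_i^2}{2p_i\sigma_i},\qquad \psi=\min_i\phi_i,\qquad E_i=\{x:\phi_i(x)<\phi_j(x)\text{ for all }j\ne i\}.$$
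We call the sets $E_i$ *cells*.

The parabola $\phi_i$ is the first variation of $\sigma_i$. Indeed, add a signed measure $\nu$ to $p_ig_i$, and put $a=\int d\nu$, $b=\int(x-\mu_i)\,d\nu$ and $e=\int\phi_i\,d\nu$. After normalization, the new variance is
$$\sigma_i^2+\frac{2p_i\sigma_ie}{p_i+a}-\frac{b^2}{(p_i+a)^2}.$$
Up to terms of third order in $(a,b,e)$, the new standard deviation is therefore
$$\sigma_i+e-\frac{ae}{p_i}-\frac{e^2}{2\sigma_i}-\frac{b^2}{2p_i^2\sigma_i}.\tag{1}$$

For $i\ne j$, put $\alpha=p_i/(p_i+p_j)$, $\beta=1-\alpha$, and
$$K_{ij}=\alpha\beta\,\frac{(\mu_i-\mu_j)^2-(\sigma_i+\sigma_j)^2}{\sigma_i\sigma_j},\qquad P_{ij}=\frac1{p_i}+\frac1{p_j}.$$

**Theorem 2** (Representation via parabolas) *An optimal decomposition has the following properties, for all $i\ne j$.*

*(a) $K_{ij}\ge2+(\beta\sigma_i-\alpha\sigma_j)^2/(\sigma_i\sigma_j)$.*

*(b) The function $\phi_i-\phi_j$ has at most two zeros. At each of them $\phi_i>0$, and the absolute value of the slope of $\phi_i-\phi_j$ is*
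$$J_{ij}:=P_{ij}\sqrt{1+K_{ij}}\ \ge\ \sqrt3\,P_{ij}.\tag{2}$$

*(c) We have $p_ig_i=f1_{E_i}$ almost everywhere, and $\mu_i\in E_i$.*

*(d) No four points $x_1<x_2<x_3<x_4$ lie alternately in $E_i$ and $E_j$.*

*Proof* Put $\Delta=\mu_j-\mu_i$ and $s=\sigma_i+\sigma_j$. Merging the two components cannot lower the sum, so $\alpha\sigma_i^2+\beta\sigma_j^2+\alpha\beta\Delta^2\ge s^2$. This rearranges to
$$\alpha\beta(\Delta^2-s^2)\ge2\sigma_i\sigma_j+(\beta\sigma_i-\alpha\sigma_j)^2,$$
which is (a).

In particular $|\Delta|>s$, so the intervals $\{\phi_i\le0\}=[\mu_i-\sigma_i,\mu_i+\sigma_i]$ are pairwise disjoint. Hence $\mu_i\in E_i$, and $\phi_i>0$ wherever $\phi_i=\phi_j$. The polynomial $\phi_i-\phi_j$ has degree at most two, and its discriminant is
$$\frac{\Delta^2-\sigma_i^2-\sigma_j^2}{p_ip_j\sigma_i\sigma_j}+\frac1{p_i^2}+\frac1{p_j^2}=P_{ij}^2(1+K_{ij})>0 .$$
The discriminant is the squared slope at a zero, which proves (b). Four alternating points would give three zeros, which proves (d).

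Finally, suppose that $g_i$ gives positive mass to $B=\{\phi_j<\phi_i\}$. Transfer $\epsilon g_i1_B$ from component $i$ to component $j$. By (1), the sum changes by $\epsilon\int_B(\phi_j-\phi_i)g_i+O(\epsilon^2)$, which is negative for small $\epsilon>0$. So $g_i$ is carried by $\{\phi_i=\psi\}$. This set differs from $E_i$ by finitely many points, and (c) follows. □

Part (c) is the analogue of the nearest-centre condition in quantization (Lloyd 1982).

The finitely many points outside all cells are called *breakpoints*. At a breakpoint $c$, the parabolas attaining $\psi(c)$ have distinct slopes. So $c$ separates two different cells $E_i$ and $E_j$, and $\psi'$ jumps down by $J(c):=J_{ij}$ there. The next lemma bounds the density at breakpoints.

**Lemma 1** (Second variation) *Let $C$ be a non-empty set of breakpoints, each separating $E_i$ from $E_j$, and put $F=\sum_{c\in C}f(c)$. Let $\bar c$ and $\lambda$ be the averages of $c$ and $2\psi(c)$ over $C$, with weights $f(c)/F$. Then $FQ\le J_{ij}$, where*
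$$Q=\sum_{r\in\{i,j\}}\left\{\frac\lambda{p_r}+\frac{\lambda^2}{4\sigma_r}+\frac{(\bar c-\mu_r)^2}{p_r^2\sigma_r}\right\}.$$

*Proof* Move each $c\in C$ a small distance $h$ into $E_j$, giving the intervening mass to component $i$. In (1),
$$(a,b,e)=\pm Fh\,(1,\ \bar c-\mu_r,\ \lambda/2)+o(h),$$
with the plus sign for $r=i$ and the minus sign for $r=j$. The two linear terms $e$ add up to the integral of $(\phi_i-\phi_j)f$ over the transferred intervals, which is $\frac12J_{ij}Fh^2+o(h^2)$. The sum of the standard deviations thus changes by $\frac12F(J_{ij}-FQ)h^2+o(h^2)$. By optimality this is non-negative. □

## 4 Gaussian noise

**Theorem 3** (Inequality on Gaussian noise) *Let $f$ be a distribution on the line with finite variance. For all $2\le k\le\infty$ and $t\ge0$,*
$$S_k(f_t)^2\ge S_k(f)^2+t .$$
*Equivalently, $D_k(f_t)$ is non-increasing in $t$. In particular, if $f$ is $\mathcal M$-undecomposable, so is $f_t$.*

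The proof rests on two lemmas. For an optimal decomposition of a positive continuous density $f$, put
$$S=\sum_i\sigma_i,\qquad \Gamma=\sum_i\frac1{\sigma_i}-\sum_c f(c)J(c),\tag{3}$$
where $c$ runs over the breakpoints. The first sum in $\Gamma$ accounts for the spreading of the components under noise, and the second for the exchange of mass between them.

**Lemma 2** *Let $t>0$ and let $k$ be finite. If $S$ and $\Gamma$ come from an optimal decomposition of $f_t$, then*
$$\liminf_{h\downarrow0}\frac{S_k(f_t)^2-S_k(f_{t-h})^2}{h}\ge S\,\Gamma .$$

*Proof* The density $f_t$ is positive and smooth, so Theorem 2 applies. Keep its cells fixed, and let $G(u)$ be the sum of the standard deviations of the normalized restrictions of $f_u$ to these cells. Then $S_k(f_u)\le G(u)$, with equality at $u=t$. It suffices to show that $G'(t)=\Gamma/2$.

The function $f_u$ and its first two derivatives in $x$ are dominated, for $u$ near $t$, by a function integrable against $1+x^2$. We may therefore differentiate the moments and integrate by parts. By (1) and the heat equation, $G'(t)=\frac12\int\psi f_t''$. In the sense of distributions,
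$$\psi''=\sum_i\frac{1_{E_i}}{p_i\sigma_i}-\sum_cJ(c)\,\delta_c .$$
Since $\int_{E_i}f_t=p_i$, two integrations by parts give $\int\psi f_t''=\Gamma$. □

**Lemma 3** *Every optimal decomposition of a positive continuous density satisfies $S\,\Gamma\ge1$.*

*Proof* We bound the contribution of each breakpoint, telescope these bounds, and estimate the remainder.

*Step 1.* Let the breakpoint $c$ have $E_i$ on its left and $E_j$ on its right. Write $J=J_{ij}$, $P=P_{ij}$, $\lambda=2\psi(c)>0$, and
$$z_i=\frac{c-\mu_i}{\sigma_i},\qquad z_j=\frac{\mu_j-c}{\sigma_j}.$$
These numbers may be negative, since cells need not be intervals. We have
$$J=\frac{z_i}{p_i}+\frac{z_j}{p_j},\qquad \lambda p_r=\sigma_r(z_r^2-1)\quad(r=i,j),$$
and in particular $|z_r|>1$. For $C=\{c\}$, the quantity $Q$ of Lemma 1 can be written in two ways:
$$Q=\sum_r\left\{\frac\lambda{p_r}+\frac{\lambda^2}{4\sigma_r}+\frac{\sigma_rz_r^2}{p_r^2}\right\}=\sum_r\left\{\frac{2\lambda}{p_r}+\frac{\lambda^2}{4\sigma_r}+\frac{\sigma_r}{p_r^2}\right\}.$$
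Apply the arithmetic-geometric mean inequality to the last two terms in each bracket. The first form gives $Q\ge\lambda J$, and the second gives $Q\ge3\lambda P$. By Lemma 1,
$$\lambda f(c)J\le\min\left\{J,\ \frac{J^2}{3P}\right\}\le\sqrt3\,J-2P .$$
For the last inequality, recall from (2) that $J\ge\sqrt3P$. If $J\le2\sqrt3P$, use $(J-\sqrt3P)(J-2\sqrt3P)\le0$. If $J\ge2\sqrt3P$, use $(\sqrt3-1)J\ge2P$. Dividing by $\lambda$, we obtain
$$f(c)J(c)\le\sum_{r\in\{i,j\}}\frac1{\sigma_r}\cdot\frac{\sqrt3\,z_r-2}{z_r^2-1}.\tag{4}$$

*Step 2.* For $|z|>1$,
$$\frac{\sqrt3\,z-2}{z^2-1}\le\frac{\sqrt3\,\operatorname{sgn}z}{\max\{|z|,\sqrt{12}\}}.\tag{5}$$
Indeed, for $z>1$ the left side is at most $1/2$ because $(z-\sqrt3)^2\ge0$, and at most $\sqrt3/z$ because $2z\ge\sqrt3$. For $z<-1$ it is at most $-\sqrt3/|z|$.

Put $\ell_i=\sqrt{12}\,\sigma_i$ and
$$W_i(x)=\frac{\operatorname{sgn}(x-\mu_i)}{\max\{|x-\mu_i|,\ell_i\}}.$$
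By (4) and (5), $f(c)J(c)\le\sqrt3\,\{W_i(c)-W_j(c)\}$. Since each $W_i$ vanishes at $\pm\infty$, the sum of the braces over all breakpoints is the total increment of the functions $W_i$ over the intervals making up their own cells.

The function $W_i$ jumps by $2/\ell_i$ at the point $\mu_i\in E_i$. Elsewhere its derivative is $-(x-\mu_i)^{-2}$ if $|x-\mu_i|>\ell_i$, and zero if $|x-\mu_i|<\ell_i$. Define $d(x)=|x-\mu_i|$ for $x\in E_i$, and let
$$U=\bigcup_i\{x\in E_i:d(x)>\ell_i\}.$$
Since $2\sqrt3/\ell_i=1/\sigma_i$, the jumps cancel the first sum in (3), and we are left with
$$\Gamma\ge\sqrt3\int_U\frac{dx}{d(x)^2}.\tag{6}$$

*Step 3.* We claim that $\{d\le T\}$ has Lebesgue measure at least $2T$, for every $T>0$. Call $x$ *remote* if $d(x)>T$. For a remote $x\in E_i$, let $I_x$ be the open interval between $\mu_i$ and $x$.

Each $I_x$ contains an interval of length $T$ with no remote point. To see this, consider the subinterval of $I_x$ of length $T$ with endpoint $\mu_i$. If it contains a remote point $y$, then $y\in E_j$ for some $j\ne i$. Both endpoints of $I_x$ lie in $E_i$, so Theorem 2(d) gives $E_j\subset I_x$. Thus $I_y\subset I_x$, and the convex hull of $E_j$ is strictly smaller than that of $E_i$. Repeat the argument with $y$. There are finitely many cells, so the process stops at the required interval.

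Now take a remote point $x^-$ to the left of all the means, and a remote point $x^+$ to their right. The intervals $I_{x^-}$ and $I_{x^+}$ are disjoint, for otherwise their four endpoints would contradict Theorem 2(d). This proves the claim.

Let $L=\sum_i\ell_i=\sqrt{12}\,S$. The complement of $U$ has measure at most $2L$. Hence
$$\int_U\frac{dx}{d(x)^2}=\int_0^\infty\frac2{T^3}\,\bigl|U\cap\{d\le T\}\bigr|\,dT\ge\int_L^\infty\frac{4(T-L)}{T^3}\,dT=\frac2L .$$
By (6), $\Gamma\ge2\sqrt3/L=1/S$. □

*Proof of Theorem 3* Let $k$ be finite. The function $t\mapsto S_k(f_t)^2-t$ is continuous by Theorem 1. By Lemmas 2 and 3, its lower left Dini derivative is non-negative at every $t>0$. It is therefore non-decreasing. The case $k=\infty$ follows because $S_k$ decreases to $S_\infty$. □

For two components, the defect decreases at a definite rate until it vanishes.

**Theorem 4** (Rate of decrease) *Let $f$ be a distribution on the line with finite variance. For all $t\ge0$,*
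$$D_2(f_t)\le\max\left\{0,\ D_2(f)-\tfrac23t\right\}.$$
*In particular, $f_t$ is $\mathcal M$-undecomposable whenever $t\ge\frac32\sigma_f^2$.*

*Proof* Suppose that $D_2(f_t)>0$. By Theorem 3, $D_2(f_u)>0$ for $0<u\le t$, so every optimal decomposition of $f_u$ has exactly two components. By Lemma 2 and Lemma 4 below, the lower left Dini derivative of $S_2(f_u)^2$ is at least $5/3$ on $(0,t]$. Hence $S_2(f_t)^2\ge S_2(f)^2+\frac53t$, which is the assertion. □

**Lemma 4** *If an optimal decomposition of a positive continuous density has exactly two components, then $S\,\Gamma\ge5/3$.*

*Proof* The product $S\Gamma$ is scale invariant, so assume $S=1$. Write $p=p_1$, $q=p_2$, $K=K_{12}$, $J=J_{12}$, $\Delta=\mu_2-\mu_1$ and $\tau=\sigma_1\sigma_2\le\frac14$. Then
$$J^2=\frac{1+K}{(pq)^2},\qquad pq\Delta^2=pq+\tau K,\qquad \sigma_1^2+\sigma_2^2=1-2\tau .$$
Apply Lemma 1 with $C$ the set of all breakpoints, and put
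$$z_1=\frac{\bar c-\mu_1}{\sigma_1},\qquad z_2=\frac{\mu_2-\bar c}{\sigma_2},\qquad y=\frac{\lambda pq}\tau .$$
Since $\Gamma=1/\tau-FJ\ge1/\tau-J^2/Q$, we have
$$\Gamma\ge\frac1\tau\left(1-\frac{1+K}A\right),\qquad A:=\frac{(pq)^2Q}\tau=y+\frac{y^2}4+\frac{q^2z_1^2}{\sigma_2}+\frac{p^2z_2^2}{\sigma_1}.\tag{7}$$

At a breakpoint,
$$2\psi(c)=2p\phi_1(c)+2q\phi_2(c)=\frac{(c-\mu_1)^2}{\sigma_1}+\frac{(c-\mu_2)^2}{\sigma_2}-1 .$$
Jensen's inequality and $\sigma_1z_1+\sigma_2z_2=\Delta$ now give
$$\lambda\ge\sigma_1z_1^2+\sigma_2z_2^2-1=\Delta^2-1+\tau(z_1-z_2)^2,$$
that is, $y\ge K+pq(z_1-z_2)^2$. Also $y+y^2/4\ge2y-1$, and the last two terms of $A$ add up to at least $2pq|z_1z_2|/\sqrt\tau\ge4pq\,z_1z_2$. By the Cauchy–Schwarz inequality, $\Delta^2\le(1-2\tau)(z_1^2+z_2^2)$. Together these yield
$$A\ge2K-1+2pq(z_1^2+z_2^2)\ge2K-1+2pq+\frac{2\tau K}{1-2\tau}.\tag{8}$$

Next use Theorem 2(a), and apply the Cauchy–Schwarz inequality to $\tau=(q\sigma_1)\sigma_2+(p\sigma_2)\sigma_1$. This gives
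$$K-2+2pq\ge\frac{q^2\sigma_1^2+p^2\sigma_2^2}\tau\ge\frac\tau{1-2\tau}.$$
Insert this in (8). Since $K\ge2$, we have $2K+1\ge\frac53(1+K)$, and so
$$A\ge1+K+\frac{(2K+1)\tau}{1-2\tau}\ge(1+K)\left(1+\frac{5\tau/3}{1-5\tau/3}\right)=\frac{1+K}{1-5\tau/3}.$$
By (7), $\Gamma\ge5/3$. □

**Theorem 5** (Sharpness) *The constant $2/3$ in Theorem 4 cannot be increased. For every $\rho>2/3$ there are a compactly supported density $f$ and a number $t>D_2(f)/\rho$ such that $f_t$ is $\mathcal M$-decomposable.*

The densities in question have a light, distant bump. Let $u$ be the centred uniform density with standard deviation $b>0$. Let $w\ge0$ be bounded, compactly supported, even and non-increasing on $[0,\infty)$, with integral $V>0$. For large $R$, put
$$f^R(x)=\left(1-\frac V{R^2}\right)u(x)+\frac1{R^2}\,w(x-R).\tag{9}$$
Its variance tends to $b^2+V$. For $0<v\le V$, let $s(v)$ be the standard deviation of the normalized restriction of $w$ to a centred interval of mass $v$. Put $s(0)=0$.

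**Lemma 5** *We have*
$$\liminf_{R\to\infty}S_2(f^R)\ge\inf_{0\le v\le V}\left\{\sqrt{b^2+V-v}+s(v)\right\}.$$

*Proof* A measure below $w$ with mass $v$ has, after normalization, standard deviation at least $s(v)$. Indeed, its mass within distance $x$ of its mean is at most $\min\{v,\int_{-x}^xw\}$, and the central restriction attains this bound. Likewise, a measure below $u$ with mass $a$ has standard deviation at least $ab$; this case is Lemma 1 of Chia and Nakano (2009).

Take optimal decompositions along a sequence $R\to\infty$ realizing the lower limit. The trivial decomposition corresponds to $v=0$, so we may assume that there are two components. Let component $i$ take mass $a_i$ from the first term of (9) and mass $v_i/R^2$ from the second, with $a_1\ge a_2$. Put $\alpha_i=a_i/p_i$. For a constant $R_0$,
$$\sigma_i^2\ge\alpha_i(a_ib)^2+(1-\alpha_i)s(v_i)^2+\alpha_i(1-\alpha_i)(R-R_0)^2,\qquad(1-\alpha_i)R^2=\frac{v_i}{p_i}.\tag{10}$$
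Pass to a subsequence on which $a_i\to\bar a_i$ and $v_i\to\bar v_i$. If $\bar a_i>0$, then $\alpha_i\to1$, and (10) gives $\liminf\sigma_i^2\ge\bar a_i^2b^2+\bar v_i$.

If $\bar a_2>0$, Minkowski's inequality gives $\liminf(\sigma_1+\sigma_2)\ge\sqrt{b^2+V}$.

If $\bar a_2=0$, then $\liminf\sigma_1^2\ge b^2+V-\bar v_2$, which suffices when $\bar v_2=0$. When $\bar v_2>0$, we have $v_2/p_2\to\infty$. As $\sigma_2$ is bounded, (10) forces $\alpha_2\to0$, and so $\liminf\sigma_2\ge s(\bar v_2)$. □

*Proof of Theorem 5* We first construct $w$ with $s(v)=1-\sqrt{1-v}$. For this function $s$, put
$$M(v)=v\,s(v)^2,\qquad r(v)=\sqrt{M'(v)}=\frac{\sqrt3}2\left(v+\frac{v^2}3+\cdots\right).$$
The power series converges near 0, so $r$ is increasing and convex on $[0,V]$ for small $V$. Define $w(\pm r(v))=1/\{2r'(v)\}$ for $0\le v\le V$, and $w=0$ elsewhere. On $[-r(v),r(v)]$, this function has mass $v$ and second moment $M(v)$, as required.

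Take $b^2=1-V-\eta$ in (9), with $\eta>0$ small, and write $m(v)=(1-v)^{-1/2}-1$. The function $\sqrt{1-\eta-v}+s(v)$ is decreasing in $v$, so Lemma 5 gives
$$\limsup_{R\to\infty}D_2(f^R)\le1-\eta-\left\{\sqrt{1-\eta-V}+s(V)\right\}^2=m(V)\,\eta+o(\eta).\tag{11}$$

Fix $v\in(0,V)$ and write $r=r(v)$. Let $v_t$ and $M_t$ be the mass and second moment of $w_t$ on $[-r,r]$. Decompose $f^R_t$ into the part of the smoothed bump lying in $[R-r,R+r]$ and the remainder. As $R\to\infty$, the sum of the two standard deviations tends to
$$H=\sqrt{1-\eta+t-v_t}+\sqrt{M_t/v_t}.$$
Since $w$ is smooth near $\pm r$, the heat equation and integration by parts give the right derivatives at $t=0$:
$$\dot v=w'(r),\qquad \dot M=r^2\dot v+v-2r\,w(r).$$
The function $\sqrt{1-v}+\sqrt{M/v}$ equals 1 along the curve $(v,M(v))$, whose tangent is $(1,r^2)$. The terms in $\dot v$ therefore cancel in the expansion of $H$, leaving
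$$H^2=1-\frac\eta{\sqrt{1-v}}+\kappa(v)\,t+o(\eta+t),\qquad \kappa(v)=\frac1{\sqrt{1-v}}+\frac1{s(v)}\left(1-\frac{r(v)}{v\,r'(v)}\right).$$
Consequently
$$\liminf_{R\to\infty}D_2(f_t^R)\ge m(v)\,\eta-\{\kappa(v)-1\}\,t+o(\eta+t).\tag{12}$$

As $v\to0$, we have $1-r/(vr')\sim v/3$ and $s(v)\sim v/2$, so $\kappa(v)\to5/3$. Fix $\rho'\in(2/3,\rho)$. Choose $V$ so small that $\kappa-1<\rho'$ on $(0,V)$, and then $v$ so close to $V$ that $m(v)/\rho'>m(V)/\rho$. Put $t=m(v)\eta/\rho'$. Taking first $\eta$ small and then $R$ large, we get $D_2(f^R)<\rho t$ from (11) and $D_2(f_t^R)>0$ from (12). □

## 5 The critical bandwidth and non-Gaussian noise

Theorems 1, 3 and 4 give the following counterpart of Silverman's critical bandwidth.

**Corollary 1** *For every distribution $f$ on the line with finite variance, there is a number $h^*\in[0,\sqrt{3/2}\,\sigma_f]$ such that $f_{h^2}$ is $\mathcal M$-decomposable exactly for $0\le h<h^*$.*

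When $f$ is an empirical distribution, $f_{h^2}$ is its Gaussian kernel estimate with bandwidth $h$. No such bound in terms of $\sigma_f$ holds for modes. The distribution with masses proportional to $8^{-n}$ at the points $2^n$, $n\ge1$, has finite variance and keeps infinitely many modes at every bandwidth. In particular, there are $\mathcal M$-undecomposable densities with infinitely many modes.

**Example 1** (Two Gaussians) Consider the equal mixture of two Gaussians with unit variance and means $\pm m$. Chia and Nakano (2009) left its status undecided for $0<m<\sqrt3$, apart from the symmetric unimodal range $m\le1$ covered by their main theorem. After scaling, the mixture is the symmetric law on $\{-1,1\}$ smoothed with bandwidth $1/m$. By Corollary 1, there is a single threshold $m^*\ge1$ such that it is $\mathcal M$-decomposable exactly for $m>m^*$. The cut at zero lowers the sum when $\mathbb E|X|>\frac{\sqrt3}2\sqrt{1+m^2}$. At $m=1.55$ the two sides are $1.602\ldots$ and $1.597\ldots$, so $m^*<1.55$.

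Symmetric unimodal densities are closed under convolution (Wintner 1938). The larger class of $\mathcal M$-undecomposable densities is not.

**Example 2** (A decomposable sum of undecomposable variables) In (9), take $b=1/4$ and let $w$ be the centred uniform density with variance 1. Then $V=1$ and $s(v)=v$. The concave function $\sqrt{17/16-v}+v$ has its minimum on $[0,1]$ at $v=0$, so $D_2(f^R)\to0$ by Lemma 5. Put $t_R=\frac32D_2(f^R)$. By Theorem 4, $f^R_{t_R}$ is $\mathcal M$-undecomposable.

Add two independent variables with this density, and split the sum according to whether exactly one of them comes from the bump. As $R\to\infty$, the two standard deviations tend to $\sqrt{17}/4$ and $\sqrt2/4$, while that of the sum tends to $\sqrt{34}/4$. Since $\sqrt{17}+\sqrt2<\sqrt{34}$, the sum is $\mathcal M$-decomposable for large $R$.

**Example 3** (The uniform kernel) Smooth the twelve equally weighted points $\pm\frac12,\pm\frac32,\dots,\pm\frac{11}2$ with the uniform kernel on $[-h,h]$. For $h=\frac12$ the result is uniform on $[-6,6]$, and hence $\mathcal M$-undecomposable.

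For $h=\frac12+\epsilon$, split off the interval $[5-\epsilon,5+\epsilon]$, where two kernels overlap. This component has mass $\epsilon/3+O(\epsilon^2)$ and standard deviation $2\epsilon/\sqrt{12}$. By (1), its removal lowers the standard deviation of the rest by $\frac{13}6\epsilon/\sqrt{12}+O(\epsilon^2)$. The estimate is thus $\mathcal M$-decomposable for small $\epsilon>0$. Widening a uniform kernel can create $\mathcal M$-decomposability, so Corollary 1 fails for this kernel.

## 6 Concluding remarks

Theorem 3 gives the criterion of Chia and Nakano a guarantee that needs no assumption on shape. If a real variable with finite variance is observed with independent Gaussian error and the observed distribution is $\mathcal M$-decomposable, then so is the true one. This conclusion does not require knowledge of the error variance. By Theorem 4, the true defect $D_2$ then exceeds the observed one by at least two thirds of that variance.

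Three questions are left open. First, we do not know whether every symmetric unimodal noise preserves $\mathcal M$-undecomposability; Examples 2 and 3 do not exclude this. Second, for $k\ge3$ we have proved monotonicity of the defect but no rate of decrease. Third, the proof of Lemma 3 uses the order of the line, and the analogue of Theorem 3 for the multivariate criterion of Chia and Nakano (2008) is not settled here.
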